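# Online Shortest Path Routing with Few Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many distinct routes a source needs in order to learn a shortest path from end-to-end delays. Link delays are independent and geometric with unknown parameters, as in the model of Talebi, Zou, Combes, Proutiere and Johansson, and at most $m$ routes may ever be used. Existing policies explore at least a linear basis of the paths, which has $\nu+1$ elements, where $\nu$ is the cycle rank of the network. With Gaussian delays of known variance, any smaller budget forces linear regret. We show that geometric delays behave differently. On line networks with a fixed number of links per hop, the smallest budget that permits sublinear regret is $\Theta(\nu/\log\nu)$. Between this threshold and $\nu$, the minimax regret over $N$ packets is $N^{1-\Theta(m/\nu)}$, and the worst-case coefficient of $\log N$ at gap $\Delta$ is $\Delta^{-\Theta(\nu/m)}$. These exponents are tight up to constants, except in a narrow window above the threshold, where a factor $\log\log\nu$ remains. The same exponents hold on grids and trellises. The upper bounds use a fixed set of probing routes, and the lower bounds hold for adaptively chosen routes on every layered network.

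## I. Introduction

A route often has to be installed, as a tunnel or as entries in forwarding tables, before it can carry traffic. The number of distinct routes that a learning policy uses is therefore a resource. It is cheap when link delays are reported individually, since routes that cover the links then suffice. When only end-to-end delays are observed, each route gives one linear equation on the mean link delays, and a basis of the paths seems necessary.

Talebi et al. [1] study routing over links with geometric delays. To derive their lower bound for end-to-end feedback, they prove that the delay distribution of a path determines the parameters of its links up to a permutation [1, Lemma 2]. A route thus reveals much more than one linear equation. However, it does not reveal which parameter belongs to which link, and nearly equal parameters are hard to separate from samples.

This raises two questions. (i) Can a source learn the shortest path with fewer routes than a basis contains? (ii) If so, how much regret does the saving cost? Let $H$ be the number of hops, $\mathcal P$ the set of paths, and $\nu+1$ the dimension of their span. We obtain the following answers.

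**1. Regret lower bounds.** On every layered network, regret is linear if $m\le\log|\mathcal P|/\log(H+1)$. For every $m$, the minimax regret is $\Omega(N^{1-m/(2\nu)})$. The second bound comes from a single instance on which no $m$ routes can certify the optimal path through their low-order moments.

**2. Routing policies.** On line networks, grids and trellises, we construct $O(\nu/k)$ routes with the following property, provided $k\log(2k)\le\log H$. Knowing their delay distributions to accuracy $\eta$ determines the mean delay of every path to accuracy $O(\eta^{1/(8k+1)})$, for all link parameters. The construction extends down to $O(\nu/\log H)$ routes with a slightly weaker exponent. Probing these routes and then committing matches the lower bounds, in the sense shown in Table I.

| Delays | Feedback | Route budget | Minimax regret |
|---|---|---|---|
| Geometric | Per-link | $m=3$ | $O(N^{2/3})$ |
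| Gaussian | End-to-end | $m\le H$ | $\Theta(N)$ |
| Geometric | End-to-end | $m\le H/\log_2(H+1)$ | $\Theta(N)$ |
| Geometric | End-to-end | $\frac{CH}{\log H}\le m\le H$ | at most $N^{1-\Omega(m/(H\log\log H))}$ |
| Geometric | End-to-end | $\frac{CH\log\log H}{\log H}\le m\le H$ | $N^{1-\Theta(m/H)}$ |

*Table I. The line network with $H$ hops and two links per hop ($\nu=H$). Here $C$ is an absolute constant.*

Section II discusses earlier work and Section III states the problem. Section IV gives the lower bounds, Section V gives the policies, and Section VI lists open questions. Proofs are deferred to the appendices.

## II. Related Work

Awerbuch and Kleinberg [2] introduced barycentric spanners, which are well-conditioned bases of the paths, for routing with end-to-end feedback. The stochastic policies of Liu and Zhao [3] and of Zhu and Modiano [4] explore such a basis. The more recent policies of Maiti et al. [5] and Ito et al. [6] sample paths from a flow. All of these rely on linear estimates of mean delays, and Remark 4.1 shows that means alone cannot go below $\nu+1$ routes. The lower bound of [1] accounts for the whole delay distribution, but does not limit the number of paths explored. We know of no earlier sublinear regret guarantee with fewer routes than a basis.

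It is known in network tomography that distributions identify more than means do. Xia and Tse [7] infer exponential link delays from route delays, and Lawrence, Michailidis and Nair [8] exploit the dependence of higher moments on the mean. The closest result to ours is due to Thoppe [9, Theorem 4.9]. He matches the unordered parameters of the measured paths to the links, provided that the links have distinct nonzero incidence patterns and *pairwise distinct parameters*. A minimax guarantee must also cover equal and nearly equal parameters, and these cases determine both our threshold and our exponents. Firooz and Roy [10] reduce the number of measurements by assuming sparse delays, which we do not assume.

Several of our tools are borrowed. The order $H/\log H$, and the counting argument behind it, are those of coin weighing [11], [12]. Moment matching and comparison through polynomials are standard in the estimation of mixtures [13], [14]. We also use the unique-neighbour property of expander codes [15], and Fourier anti-concentration in the manner of Halász [16]. We prove the versions that we need.

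## III. Routing with a Budget of Routes

### A. Network Model

The network is a directed acyclic graph $G=(V,E)$ with source $s$ and destination $d$. Parallel links are allowed, and every node and link lies on a path from $s$ to $d$. The network is *layered*: all such paths have the same number $H\ge3$ of links. We identify each path $p\in\mathcal P$ with its incidence vector. These vectors span a space of dimension $\nu+1$, where $\nu=|E|-|V|+1$. We assume $\nu\ge1$. The *width* of $G$ is the least number of paths that cover $E$.

The delay on link $e$ is geometric on $\{1,2,\dots\}$ with mean $1/\theta_e$, independently across links and packets. The unknown vector $\theta$ lies in $\Theta=[a,1]^E$, where $a\in(0,1)$ is known. As in [1], $\psi_\theta^p$ is the probability mass function of the delay of $p$, and $D_\theta(p)=\sum_{e\in p}1/\theta_e$ is its mean. We write $p^\star$ for an optimal path and $\Delta_{\min}$ for the smallest positive value of $D_\theta(p)-D_\theta(p^\star)$.

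### B. Policies and Feedback

A policy sends $N$ packets in turn. It chooses the path $p(n)$ of the $n$-th packet from the earlier end-to-end delays. It may randomize and may depend on $N$. Let $\Pi_1(m)$ be the set of policies that use at most $m$ distinct paths on every run. These paths may be selected adaptively.

### C. Performance Metrics

The regret and the minimax regret are
$$R_\theta^\pi(N)=\mathbb E\sum_{n=1}^N\big(D_\theta(p(n))-D_\theta(p^\star)\big),\qquad R^\star(N,m)=\inf_{\pi\in\Pi_1(m)}\sup_{\theta\in\Theta}R^\pi_\theta(N).$$
A policy, specified for every $N$, is *uniformly good* if $R_\theta^\pi(N)=o(N^\alpha)$ for all $\alpha>0$ and all $\theta$ with a unique optimal path.

We study the growth of regret in $N$ on a fixed network. From now on, the positive constants $c$ and $C$ may depend on $G$, $a$, $m$ and the probing set, but not on $N$, the link parameters or the policy in a lower bound. They may change from line to line. Constants in exponents and budgets depend only on what is stated. Logarithms are natural.

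## IV. Fundamental Performance Limits

### A. Linear Regret

If the links take only two values, the distribution of a route reveals only how many slow links it contains. Counting the possible answers gives the first bound.

**Theorem 4.1.** *If $(H+1)^m\le|\mathcal P|$, then $R^\star(N,m)\ge\frac12(a^{-1}-1)N$.*

*Remark 4.1.* Suppose instead that link delays are Gaussian with unit variance and unknown means. Then regret is linear for every $m\le\nu$. Indeed, when all means are equal, some set $Q$ of $m$ paths contains all the routes used with probability at least $c$. Since $Q$ does not span $\mathcal P$, a perturbation of the means orthogonal to $Q$ makes another path strictly shorter. This perturbation does not change the probability of staying in $Q$.

### B. Polynomial Regret

For larger budgets, the obstacle is that the first $\rho-1$ moments of $m$ routes give only $m(\rho-1)$ equations.

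**Theorem 4.2.** *Let $\rho=\lceil\nu/m\rceil$.*

*(i) For all large $N$, we have $R^\star(N,m)\ge cN^{1-1/(2\rho)}$.*

*(ii) There are instances $\theta$, with a unique optimal path and arbitrarily small $\Delta_{\min}$, on which every uniformly good $\pi\in\Pi_1(m)$ satisfies*
$$\liminf_{N\to\infty}\frac{R_\theta^\pi(N)}{\log N}\ge \frac{c}{\Delta_{\min}^{2\rho-1}}.$$

Counting equations does not suffice to prove this. The policy chooses its routes after seeing data, and the ambiguity that remains must affect the optimal path. Lemma 1 in Appendix B deals with both points.

## V. Routing Policies with Few Routes

### A. Spanning Pairs

The common nodes of two paths $P,P'$ cut them into pieces. We call the pieces on which they differ *segments*. The length of a segment is its number of hops. For a set $S$ of segments, the *hybrid* $P_S$ follows $P'$ on the segments in $S$ and follows $P$ elsewhere.

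A family of pairs of paths is *spanning* if every path is a linear combination of their hybrids. We write $J$ for the number of pairs and $\ell$ for an upper bound on the lengths of their segments. Every network has a spanning family, and necessarily $J(H+1)\ge\nu+1$. Our bounds match when $JH=O(\nu)$. This includes line networks and square grids, the topologies used as examples in [1].

**Proposition 5.1.** *Spanning families exist with the following parameters, where $K\ge2$.*

| Network | $\nu$ | $J$ | $\ell$ |
|---|---|---|---|
| Line with $K$ links per hop | $(K-1)H$ | $K-1$ | $1$ |
| Directed grid with $K\times K$ cells ($H=2K$) | $K^2$ | $2K-1$ | $2$ |
| Trellis with $K$ nodes per inner layer, consecutive layers fully connected | $(K-1)(K(H-2)+1)$ | $\le3K^2$ | $3$ |
| Any network of width $w$ | any | $\le w^2$ | $H$ |

### B. Stable Probing Sets

For $Q\subseteq\mathcal P$, let $\eta_Q(\theta,\lambda)=\max_{q\in Q}\|\psi_\theta^q-\psi_\lambda^q\|_\infty$. We say that $Q$ is *$r$-stable* if there is a finite $K_Q$ such that
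$$\max_{p\in\mathcal P}|D_\theta(p)-D_\lambda(p)|\le K_Q\,\eta_Q(\theta,\lambda)^{1/r}\qquad\text{for all }\theta,\lambda\in\Theta.$$

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Suppose $G$ has a spanning family with parameters $J$ and $\ell$. Let $1\le k\le\log H$ be an integer, and let $j=\lceil k\log(2k)/\log H\rceil$. Then there is an $r$-stable set of at most $C_0JH/k$ paths, where*
$$r=\begin{cases}8k+1&\text{if }j=1,\\(8k+1)(4\ell j+1)&\text{if }j>1.\end{cases}$$

The proof compares $\theta$ and $\lambda$ one level at a time. At level $t$, it records for each segment the discrepancy in the number of links whose loss probability exceeds $t$. This gives an integer vector $u(t)$.

The probing set has two parts. *Sparse* hybrids differ from $P$ on $O(k)$ hops, so their distributions can be inverted with exponent $O(k)$. They force $u(t)$ to take only $O(k^2)$ values outside a small set of levels. This places the integrals of $u$ near one of a finite family of low-dimensional subspaces. *Dense* random hybrids then resolve all these subspaces at once.

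### C. Routing Policy

Algorithm 1 probes an $r$-stable set and then commits to one path. Its stopping rule is the top-two comparison of [4].

> **Algorithm 1: Probe and commit**
>
> For $n=1,\dots,n_0=\lceil N^{2r/(2r+1)}\rceil$, while packets remain:
>
> 1. Send one packet on each $q\in Q$, and update its empirical delay distribution $\hat\psi_n^q$.
> 2. Choose $\hat\theta_n\in\arg\min_{\lambda\in\Theta}\max_{q\in Q}\|\psi_\lambda^q-\hat\psi_n^q\|_\infty$. Set $\zeta_n=K_Q(16\log(N)/n)^{1/(2r)}$.
> 3. If the best path under $\hat\theta_n$ beats every other path by more than $2\zeta_n$, or if $n=n_0$, send all remaining packets on it.

**Theorem 5.3.** *If $Q$ is $r$-stable, Algorithm 1 belongs to $\Pi_1(|Q|+1)$ and satisfies $\sup_\theta R_\theta^\pi(N)\le CN^{1-1/(2r+1)}$. If $\theta$ has a unique optimal path, it also satisfies*
$$\limsup_{N\to\infty}\frac{R_\theta^\pi(N)}{\log N}\le\frac{C}{\Delta_{\min}^{2r}}.$$

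### D. The Trade-off between Routes and Regret

We can now answer the two questions of the introduction.

**Corollary 5.4.** *Fix $w$ and $\kappa$. On networks of width at most $w$ with $H\le\kappa\nu$, the least $m$ for which $R^\star(N,m)=o(N)$ is $\Theta(\nu/\log\nu)$ as $\nu\to\infty$. The implied constants depend only on $w$ and $\kappa$.*

**Corollary 5.5.** *Suppose $G$ has a spanning family with $JH\le\kappa\nu$. There is a constant $C_\kappa$, depending only on $\kappa$, such that for $C_\kappa\nu/\log H\le m\le\nu$ and all large $N$,*
$$cN^{1-\frac{m}{2\nu}}\le R^\star(N,m)\le CN^{1-\frac{m}{C_\kappa\Gamma\nu}}.$$
*Here $\Gamma=1$ if $m\ge C_\kappa\nu\log\log H/\log H$, and $\Gamma=\ell\log\log H$ otherwise. The policy attaining the upper bound also satisfies*
$$\limsup_{N\to\infty}\frac{R_\theta^\pi(N)}{\log N}\le C\Delta_{\min}^{-C_\kappa\Gamma\nu/m}$$
*whenever the optimal path is unique.*

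Theorem 4.2(ii) shows that the last exponent cannot be reduced below $2\nu/m-1$.

*Remark 5.1.* With per-link feedback, probing $w$ paths that cover $E$ estimates every link at rate $n^{-1/2}$. Hence $w+1$ routes give regret $O(N^{2/3})$. On the line with two links per hop, per-link feedback therefore reduces the number of routes needed from $\Theta(H/\log H)$ to at most three.

## VI. Conclusions and Future Work

With geometric delays, the shortest path can be learned from a vanishing fraction of a basis. On line networks with a fixed number of links per hop, the largest possible saving is a logarithmic factor. Dividing the number of routes by $k$ raises the regret to $N^{1-\Theta(1/k)}$.

Several questions remain open. We have not removed the factor $\Gamma$ near the threshold. On wide networks such as grids, Theorem 4.1 is far below $\nu/\log H$, so the threshold itself is undetermined there. Our constant $C_0$ is large, the constants $c$ and $C$ depend on the network, and we make no claim that Algorithm 1 is computationally efficient.

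## Appendix A: Proof of Theorem 4.1

For $p\in\mathcal P$, let $\theta^p$ equal $1$ on $p$ and $a$ elsewhere. Every other path then has gap at least $a^{-1}-1$. The delay distribution of a path $q$ depends only on $|q\setminus p|\in\{0,\dots,H\}$.

We couple all these instances. Draw independent variables $Y_{n,i}$, each distributed as the delay of a path with $i$ slow links. If packet $n$ uses $q$, give it the delay $Y_{n,|q\setminus p|}$.

Condition on this array and on the randomness of the policy. If $q_1,\dots,q_i$ are the first $i$ distinct routes used, the next one is a function of $|q_1\setminus p|,\dots,|q_i\setminus p|$. The number of paths that are used for at least one $p$ is therefore at most
$$\sum_{i=0}^{m-1}(H+1)^i\le\frac{(H+1)^m}{H}\le\frac{|\mathcal P|}2.$$
So, for a uniformly random $p$, the optimal path is never used with probability at least $1/2$. $\square$

## Appendix B: Proof of Theorem 4.2

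### A. Preliminary

Choose one outgoing link at each node other than $d$. These links form a tree directed towards $d$. Let $p^\star$ be the tree path from $s$. List the $\nu$ remaining links as $e_1,\dots,e_\nu$, in nonincreasing order of the layers of their tails.

**Lemma 1.** *There is a vector $x\in\mathbb R^E$, zero on the tree and positive elsewhere, with the following property. For every set $Q$ of at most $m$ paths, there is a vector $x^Q$, zero on the tree, such that some path has negative $x^Q$-weight and*
$$\sum_{e\in q}(x_e)^i=\sum_{e\in q}(x^Q_e)^i\qquad(q\in Q,\ 1\le i<\rho).\tag{1}$$

*Proof.* Let $\gamma(t)=(t,\dots,t^{\rho-1})$. Given $Q$, let $\chi_l\in\{0,1\}^Q$ indicate the paths of $Q$ that contain $e_l$, and define
$$F_i(z_1,\dots,z_i)=\sum_{l\le i}\chi_l\otimes\gamma(z_l).$$
Let $r_i$ be the maximal rank of the Jacobian of $F_i$. Call $i$ *redundant* for $Q$ if $r_i=r_{i-1}$. Since $0=r_0\le\dots\le r_\nu\le m(\rho-1)<\nu$, every $Q$ has a redundant index.

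Suppose that $i$ is redundant and that the Jacobian of $F_{i-1}$ has maximal rank at $z$. We claim that
$$F_{i-1}(z)+\chi_i\otimes v\ \text{ lies in the image of }F_{i-1}\text{ for all small }v\in\mathbb R^{\rho-1}.\tag{2}$$
The rank is constant near $z$, so $F_{i-1}$ maps a small neighbourhood of $z$ onto a submanifold. Each tangent space of this submanifold contains $\chi_i\otimes\gamma'(t)$ for every $t$, since otherwise $r_i>r_{i-1}$. The vectors $\gamma'(t)$ span $\mathbb R^{\rho-1}$. Hence the constant vector fields $\chi_i\otimes v$ are tangent to the submanifold, and following them for a short time proves (2).

Now choose $x_1\ge x_2\ge\dots\ge x_\nu>0$ in turn, algebraically independent over $\mathbb Q$. All minors of the Jacobians are integer polynomials, so every $F_i$ has maximal rank at $(x_1,\dots,x_i)$, for every $Q$. Choose $x_i$ so small that (2) applies with
$$z=(x_1,\dots,x_{i-1}),\qquad v=\gamma(x_i)-\gamma(-Hx_i)$$
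for each of the finitely many $Q$ for which $i$ is redundant. Set $x_{e_i}=x_i$.

Given $Q$, take a redundant $i$. Replace $x_i$ by $-Hx_i$, and use (2) to alter $x_1,\dots,x_{i-1}$ so that $F_i$ is unchanged. The resulting vector $x^Q$ satisfies (1).

Consider any path that passes through $e_i$ and then follows the tree. Its links before $e_i$ are tree links or have index greater than $i$. Its $x^Q$-weight is thus at most $(H-1)x_i-Hx_i<0$. $\square$

### B. Proof of the Theorem

*The instances.* Let $\bar x$ be zero on the tree, with $\bar x_{e_i}=2^{-i}$. A path is determined by its non-tree links, so distinct paths have distinct $\bar x$-weights. Let $\mu=(1+a^{-1})/2$, and for small $\varepsilon>0$ define
$$1/\theta_e=\mu+\varepsilon x_e,\qquad 1/\lambda_e^Q=\mu+\varepsilon x_e^Q+\varepsilon^{\rho+1}\bar x_e .$$
All paths have $H$ links. Hence $p^\star$ is the unique optimal path under $\theta$, and $\Delta_{\min}$ is a constant multiple of $\varepsilon$. Under $\lambda^Q$ the optimal path is unique, and $p^\star$ has gap at least $c\varepsilon$. The two instances agree on $p^\star$.

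*The divergence.* We show that, for $q\in Q$,
$$\sum_{l\ge0}\frac{g_l(\varepsilon)^2}{\psi^q_{\lambda^Q}(H+l)}\le C\varepsilon^{2\rho},\qquad g_l(\varepsilon):=\psi^q_\theta(H+l)-\psi^q_{\lambda^Q}(H+l).\tag{3}$$
The probability $\psi_\theta^q(H+l)$ is $\prod_{e\in q}\theta_e$ times the sum of all $\binom{H+l-1}{l}$ monomials of degree $l$ in the variables $1-\theta_e$, $e\in q$. It is a symmetric analytic function of the deviations $1/\theta_e-\mu$. Its Taylor terms of degree less than $\rho$ are therefore polynomials in the first $\rho-1$ power sums of these deviations. By (1), $g_l$ has a zero of order at least $\rho$ at $0$.

Choose $0<y_-<1-1/\mu<y_+$ with $y_+^2<y_-$. On a small complex disc $|\varepsilon|\le\varepsilon_0$, independent of $l$, we have $|g_l|\le2\binom{H+l-1}{l}y_+^l$. Schwarz's lemma gives
$$|g_l(\varepsilon)|\le2\binom{H+l-1}{l}y_+^l\,(|\varepsilon|/\varepsilon_0)^\rho.$$
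For small real $\varepsilon$, the denominator in (3) is at least $a^Hy_-^l$. Summing over $l$ proves (3).

*Change of measure.* Fix $\pi\in\Pi_1(m)$. Let $T$ count the packets not sent on $p^\star$, and set $\tau=2R_\theta^\pi(N)/\Delta_{\min}$. Markov's inequality gives $\mathbb P_\theta(T\le\tau)\ge1/2$. There are finitely many sets $Q$ of at most $m$ paths, so for one of them the event
$$\mathcal E=\{T\le\tau\text{ and all routes used lie in }Q\}$$
has $\mathbb P_\theta(\mathcal E)\ge c$.

Let $\Lambda$ be the likelihood ratio of the history under $\theta$ with respect to $\lambda^Q$. Under $\lambda^Q$, the factor of $\Lambda$ contributed by one packet has conditional second moment $1$ on $p^\star$. By (3), this moment is at most $1+C\varepsilon^{2\rho}$ on the other paths of $Q$. Conditioning successively gives
$$\mathbb E_{\lambda^Q}\big[\Lambda^2(1+C\varepsilon^{2\rho})^{-T}\,\mathbf 1\{\text{all routes used lie in }Q\}\big]\le1.$$
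By Cauchy–Schwarz, $\mathbb P_\theta(\mathcal E)^2\le\mathbb P_{\lambda^Q}(\mathcal E)\exp(C\varepsilon^{2\rho}\tau)$. Consequently, if $\tau\le N/2$,
$$R_{\lambda^Q}^\pi(N)\ge c\,\varepsilon N\exp(-C\varepsilon^{2\rho}\tau).\tag{4}$$

*Statement (i).* Take $\varepsilon=N^{-1/(2\rho)}$. If $\tau>N/2$, then $R_\theta^\pi(N)\ge c\varepsilon N$. Otherwise (4) gives $R_{\lambda^Q}^\pi(N)\ge c\varepsilon N$.

*Statement (ii).* Fix $\varepsilon$, and let $C$ be the constant in (4). Suppose that $\tau\le\log(N)/(2C\varepsilon^{2\rho})$ for infinitely many $N$. Then one fixed $\lambda^Q$ has regret at least $c\varepsilon\sqrt N$ infinitely often, so $\pi$ is not uniformly good. For a uniformly good policy we thus have $R_\theta^\pi(N)=\tau\Delta_{\min}/2\ge c\varepsilon^{1-2\rho}\log N$ for all large $N$. $\square$

## Appendix C: Proof of Proposition 5.1

The values of $\nu$ follow by counting nodes and links.

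*Line.* Pair the path made of the first links with the path made of the $i$-th links, for $i=2,\dots,K$. The hybrids include the first path and all its single-link modifications, and these span $\mathcal P$.

*Grid.* Split the cells into $2K-1$ diagonals running in the direction from $s$ to $d$. For each diagonal, take two paths that pass on opposite sides of each of its cells and agree elsewhere. Flipping a path across one cell adds a difference of two hybrids, and any two paths are related by such flips.

*Trellis.* Label the nodes of each inner layer $1,\dots,K$, and let $P$ visit the nodes labelled $1$. For a link $e$, let $P^e$ use $e$ and visit nodes of $P$ in all other layers. Define $P^v$ similarly for an inner node $v$. It is one of the paths $P^e$. Every path satisfies $p=\sum_{e\in p}P^e-\sum_{v}P^v$, where the second sum is over its inner nodes.

Each $P^e$ leaves $P$ for at most three hops. Links with the same endpoint labels, in hops congruent modulo $3$, give detours on disjoint sets of hops. We combine these detours into one path $P'$. This yields at most $3K^2$ pairs $(P,P')$.

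*Width $w$.* Take all pairs from a cover by $w$ paths. Given $p$, let $v_h$ be the head of its $h$-th link, and let $P_h$ be a path of the cover that contains this link. Writing $P[s,v]$ for a prefix, we have
$$p=P_H+\sum_{h=1}^{H-1}\big(P_h[s,v_h]-P_{h+1}[s,v_h]\big).$$
Each term of the sum is a difference of two hybrids of $(P_h,P_{h+1})$. $\square$

## Appendix D: Proof of Theorem 5.2

### A. Preliminary

**Lemma 2.** *Let $q\in\mathcal P$ and $\theta,\lambda\in\Theta$ satisfy $\|\psi_\theta^q-\psi_\lambda^q\|_\infty\le\eta$. Then $|D_\theta(q)-D_\lambda(q)|\le C\eta$, and for each $i\ge1$,*
$$\Big|\sum_{e\in q}\big((1-\theta_e)^i-(1-\lambda_e)^i\big)\Big|\le C_i\eta,$$
*where $C_i$ depends only on $i$, $H$ and $a$.*

*Proof.* We have $\psi_\theta^q(H)=\prod_{e\in q}\theta_e\ge a^H$, and
$$\log\sum_{l\ge0}\frac{\psi_\theta^q(H+l)}{\psi_\theta^q(H)}z^l=\sum_{i\ge1}\frac{z^i}{i}\sum_{e\in q}(1-\theta_e)^i.$$
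Each power sum is thus a polynomial in finitely many of the ratios on the left, and so is Lipschitz in $\psi_\theta^q$. Finally, $D_\theta(q)\psi_\theta^q(H)$ is a symmetric polynomial in the $1-\theta_e$, hence a polynomial in their first $H$ power sums. $\square$

**Lemma 3.** *Let $g$ be a step function on a subinterval of $[0,1]$ with at most $M\ge1$ jumps, and suppose $|g|\ge c_0>0$ wherever $g\neq0$. If $|\int t^ig(t)\,dt|\le\eta$ for $0\le i\le M$, then the set $\{g\ne0\}$ has measure at most $C(M,c_0)\,\eta^{1/(M+1)}$.*

*Proof.* Place one root at each sign change of $g$. This gives a polynomial $f=\pm\prod_l(t-t_l)$ with at most $M$ roots, all in $[0,1]$, such that $fg\ge0$. Its coefficients have absolute sum at most $2^M$.

Let $\sigma$ be the measure of $\{g\ne0\}$. At least half of this set is at distance at least $\sigma/(4M)$ from every root. Hence
$$c_0\,\frac\sigma2\Big(\frac{\sigma}{4M}\Big)^M\le\int fg\le2^M\eta.\qquad\square$$

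### B. Construction of the Probing Set

Since $D_\theta(p)$ is linear in $p$, it suffices to treat one pair $(P,P')$. We find $O(H/k)$ paths that control the mean delays of all its hybrids, and then take the union over the $J$ pairs.

We may assume that $H$ exceeds a large absolute constant. Otherwise we probe $P$ and every hybrid $P_{\{i\}}$, apply Lemma 2, and enlarge $C_0$.

Call a segment *long* if its length exceeds $k$. There are at most $H/k$ long segments. Number the other segments $1,\dots,n$, and let $\ell_1,\dots,\ell_n$ be their lengths. Below, we identify a binary row vector of length $n$ with a set of these segments.

**Lemma 4 (sparse rows).** *There is a binary matrix $A$ with $n$ columns and at most $12H/k$ rows such that each row has total length at most $2k$. Moreover, over any field, every nonzero vector in $\ker A$ has more than $\delta:=H/(16k^2)$ nonzero entries.*

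*Proof.* Assign the segments independently and uniformly to $g=\lceil H/k\rceil$ cells, and make four independent such assignments. Fix a set of $\sigma\le\delta$ segments. If no cell of an assignment contains exactly one of them, they occupy at most $\sigma/2$ cells. This has probability at most
$$\Big(\frac{2eg}{\sigma}\Big)^{\sigma/2}\Big(\frac{\sigma}{2g}\Big)^{\sigma}=\Big(\frac{e\sigma}{2g}\Big)^{\sigma/2}.$$
The probability that some nonempty set of at most $\delta$ segments fails in all four assignments is therefore at most
$$\sum_{1\le\sigma\le\delta}\Big(\frac{eH}{\sigma}\Big)^\sigma\Big(\frac{e\sigma k}{2H}\Big)^{2\sigma}\le\sum_{\sigma\ge1}\Big(\frac{e^3}{64}\Big)^\sigma<1.$$

Fix assignments for which no set fails. Split each cell greedily into pieces of total length at most $2k$, all but the last of total length at least $k$. These pieces are the rows of $A$. There are at most $4(g+H/k)\le12H/k$ of them. Every nonempty set of at most $\delta$ segments meets some row in exactly one element, so it cannot be the support of a kernel vector. $\square$

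For $\theta,\lambda\in\Theta$ and $t\in[0,1-a]$, define
$$v_e(t)=\mathbf 1\{1-\theta_e>t\}-\mathbf 1\{1-\lambda_e>t\},\qquad u_i(t)=(P_{\{i\}}-P)^\top v(t)\quad(1\le i\le n).$$
The function $u_i$ is a signed sum of $4\ell_i$ threshold indicators, so $u$ involves at most $4H$ thresholds in all. Call a vector $y\in\mathbb Z^n$ *admissible* if $|y_i|\le2\ell_i$ for all $i$. Each $u(t)$ is admissible, and there are at most $\prod_i(4\ell_i+1)\le5^H$ admissible vectors.

Define the real subspace
$$U(\theta,\lambda)=\operatorname{span}\{u(t):Au(t)=0\},$$
and let $\mathcal U$ be the family of these subspaces as $\theta$ and $\lambda$ vary.

**Lemma 5.** *Let $L=64k^2$. Every $U\in\mathcal U$ has dimension at most $L$, and $|\mathcal U|\le(L+1)^{4H}$.*

*Proof.* Distinct vectors in $\ker A$ differ in more than $\delta$ coordinates. As $t$ increases, the coordinates of $u$ change at most $4H$ times in total. Hence $u$ takes at most $4H/\delta=L$ values in $\ker A$. It takes at least one, since $u(1-a)=0$.

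So $U$ is spanned by $u(t_1),\dots,u(t_L)$ for some $t_1\le\dots\le t_L$. These vectors are determined once we know, for each of the at most $4H$ thresholds, how many of the $t_l$ lie strictly below it. $\square$

**Lemma 6 (dense rows).** *There is a binary matrix $B$ with $n$ columns and $b=\lceil1000H/k\rceil$ rows such that:*

*(a) $\dim(U\cap\ker B)<j$ for every $U\in\mathcal U$;*

*(b) $\ker A\cap\ker B$ contains no nonzero admissible vector.*

*Proof.* Let the entries of $B$ be independent and uniform in $\{0,1\}$. Choose a prime $\omega\in[H^{1/8},2H^{1/8}]$. Since $H$ is large and $k\le\log H$, we have $\omega>\max(4,2k)$, $b\ge4L$ and $\delta/\omega^2\ge j\log\omega$.

Let $Y$ be a subspace of the kernel of $A$ over $\mathbb F_\omega$, of dimension $i$ with $1\le i\le j$. For one row $\xi$ of $B$, Fourier inversion and Lemma 4 give
$$\mathbb P(\xi\perp Y)=\omega^{-i}\sum_{y\in Y}\prod_{l=1}^n\frac{1+e^{2\pi\sqrt{-1}\,y_l/\omega}}{2}\le\omega^{-i}+\cos(\pi/\omega)^{\delta}\le2\omega^{-i}\le\omega^{-i/2},\tag{5}$$
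where we used $\cos(\pi/\omega)\le e^{-1/\omega^2}$.

The integer points of a rational subspace form a direct summand of $\mathbb Z^n$. Their reduction modulo $\omega$ is therefore a subspace of the same dimension. Both $U$ and $U\cap\ker B$ are rational.

If (a) fails for $U$, then $B$ annihilates a $j$-dimensional subspace of the reduction of $U$. There are at most $\omega^{Lj}$ such subspaces, and all lie in the kernel of $A$ modulo $\omega$. By (5) and Lemma 5, (a) fails with probability at most
$$(L+1)^{4H}\omega^{Lj-jb/2}\le(L+1)^{4H}\omega^{-jb/4}\le(2k)^{28H-31H}<\tfrac12.$$
Here we used $L+1\le(2k)^7$ and $j\log H\ge k\log(2k)$.

A nonzero admissible vector remains nonzero modulo $\omega$. By (5) with $i=1$, (b) fails with probability at most $5^H\omega^{-b/2}\le5^He^{-62H}<1/2$. $\square$

The probing set consists of $P$, the hybrid $P_{\{i\}}$ for each long segment $i$, and the hybrid $P_S$ for each row $S$ of $A$ or $B$. It has $O(H/k)$ elements, with an absolute constant.

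### C. Proof of the Theorem

Fix $\theta,\lambda\in\Theta$ and let $\eta=\eta_Q(\theta,\lambda)\le1$. For any path $p$ and any $i\ge1$,
$$\int i\,t^{i-1}p^\top v(t)\,dt=\sum_{e\in p}\big((1-\theta_e)^i-(1-\lambda_e)^i\big),\qquad\int\frac{p^\top v(t)}{(1-t)^2}\,dt=D_\theta(p)-D_\lambda(p).$$
Call $\varphi$ a *test function* if it is $(1-t)^{-2}$ or a monomial of degree at most $\max(8k,4\ell j)$. Put $z_\varphi=\int\varphi(t)u(t)\,dt$. Applying Lemma 2 to $P$ and to the hybrids $P_S$ gives
$$\|Az_\varphi\|+\|Bz_\varphi\|\le C\eta\quad\text{for every test function }\varphi.\tag{6}$$

Lemma 2 also bounds by $C\eta$ the discrepancy in the mean delay of $P$, and in the effect of switching any long segment. To control all hybrids, it therefore remains to prove
$$\Big\|\int\frac{u(t)}{(1-t)^2}\,dt\Big\|\le C\eta^{1/r}.\tag{7}$$

*Step 1: the sparse rows.* Each coordinate of $Au(t)$ is an integer-valued step function with at most $8k$ jumps. Set $\eta_1=\eta^{1/(8k+1)}\ge\eta$. By (6) and Lemma 3, $Au(t)=0$ outside a set of measure at most $C\eta_1$. Since $u$ is bounded, every $z_\varphi$ is within $C\eta_1$ of $U=U(\theta,\lambda)$.

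*Step 2: the dense rows.* Let $W=U\cap\ker B$. The matrix $B$ is injective on the orthogonal complement of $W$ in $U$. As $\mathcal U$ is finite, we have $\operatorname{dist}(z,W)\le C\|Bz\|$ for all $z\in U$, with one constant for all $U$. Applying this to the projection of $z_\varphi$ onto $U$, and using (6), we obtain
$$\operatorname{dist}(z_\varphi,W)\le C\eta_1\quad\text{for every test function }\varphi.\tag{8}$$
If $j=1$, then $W=\{0\}$ by Lemma 6(a), and (8) proves (7).

*Step 3: the case $j>1$.* Since $\dim W<j$, at most $j-1$ coordinates determine all the others on $W$. So $W$ is the solution set of linear equations $f(z)=0$, each involving at most $j$ coordinates. Fix such equations for each of the finitely many possible $W$.

The step function $f(u(t))$ has at most $4\ell j$ jumps. Its values lie in a finite set that does not depend on $\theta$ or $\lambda$. By (8), its moments up to order $4\ell j$ are at most $C\eta_1$ in absolute value. Lemma 3 now shows that $u(t)\in W$ outside a set of measure at most
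$$C\eta_1^{1/(4\ell j+1)}=C\eta^{1/r}.$$
Finally, $W\subseteq\ker A\cap\ker B$ and $u(t)$ is admissible. By Lemma 6(b), $u(t)=0$ outside that set, which proves (7). $\square$

## Appendix E: Proof of Theorem 5.3

The algorithm uses the paths of $Q$ and at most one other. Draw $n_0$ delays for each $q\in Q$ in advance, and let $\epsilon_n=\max_{q\in Q}\|\hat\psi_n^q-\psi_\theta^q\|_\infty$. The choice of $\hat\theta_n$ gives $\eta_Q(\hat\theta_n,\theta)\le2\epsilon_n$, and hence
$$\max_{p}|D_{\hat\theta_n}(p)-D_\theta(p)|\le K_Q(2\epsilon_n)^{1/r}.\tag{9}$$

The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $n$ independent samples has uniform error exceeding $x$ with probability at most $2e^{-2nx^2}$. Thus
$$\mathbb P(\epsilon_n>2x)\le2|Q|e^{-2nx^2}.\tag{10}$$
Take $x=\sqrt{\log(N)/n}$. With probability at least $1-2|Q|/N$, the error in (9) is at most $\zeta_n$ for all $n\le n_0$. The complementary event contributes at most $C$ to the regret. On the good event, a commitment made before round $n_0$ is to an optimal path.

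*Minimax bound.* Probing costs at most $Cn_0$. By (9) and (10), a commitment at round $n_0$ contributes at most
$$2NK_Q\,\mathbb E\big[(2\epsilon_{n_0})^{1/r}\big]\le CNn_0^{-1/(2r)}.$$
Both terms are at most $CN^{2r/(2r+1)}$.

*Logarithmic bound.* Suppose that the optimal path is unique. On the good event, the algorithm commits no later than the first round with $4\zeta_n<\Delta_{\min}$. That round is at most $1+16(4K_Q/\Delta_{\min})^{2r}\log N$, which is less than $n_0$ for large $N$. Each round costs at most $C$. $\square$

## Appendix F: Proofs of Corollaries 5.4 and 5.5

*Corollary 5.4.* By Proposition 5.1, there is a spanning family with $J\le w^2$. Hence $H/\kappa\le\nu\le w^2(H+1)$. Theorem 5.2 with $k=\lfloor\log H\rfloor$, followed by Theorem 5.3, gives sublinear regret with $O(\nu/\log\nu)$ routes.

Conversely, a pair with $n$ segments has $2^n$ hybrids, which span a space of dimension $n+1$. Some pair therefore has $n\ge(\nu+1)/J-1$, so $\log|\mathcal P|=\Omega(\nu)$. Theorem 4.1 gives the matching lower bound. $\square$

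*Corollary 5.5.* The lower bound follows from Theorem 4.2(i), since $\rho\ge\nu/m$.

For the upper bounds, take $k=\lceil C_0JH/(m-1)\rceil$. If $C_\kappa$ is large enough, the assumptions give $m\ge2$, $k\le\log H$ and $k=O(\nu/m)$, with a constant depending only on $\kappa$. We always have $j\le\lceil\log(2\log H)\rceil$. If $m\ge C_\kappa\nu\log\log H/\log H$, then $k\log(2k)\le\log H$, and so $j=1$.

In either case, Theorem 5.2 provides an $r$-stable set of at most $m-1$ paths with $2r+1\le C_\kappa\Gamma\nu/m$. Theorem 5.3 completes the proof. $\square$
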